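\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\sn}{{\rho_{\bx}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\Mom}{\mathsf{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
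\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\title{\bf The Minimax Rate of Kernel-based Transfer Learning with Unknown Transferable Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning often draws on many source studies, and it is rarely known which of them resemble the target. This paper determines what that ignorance costs in nonparametric regression over a reproducing kernel Hilbert space. The distances from $m$ equally sized sources to the target obey a given profile, but their assignment to the sources is unknown, a fixed fraction of the sources may be negative, and no separation is assumed. We obtain the minimax risk, up to logarithmic factors and a parametric term, for every bounded kernel, every profile and all sample sizes. It differs from the known-source rate by one explicit term, a minimum over the order $2t$ of the moments taken across sources. Every order is the optimal one in some regime, so the rate has infinitely many polynomial phases. The oracle rate is attainable when the sources are as large as the target. When they are smaller it can be polynomially out of reach, even if $99\%$ of them coincide with the target. The upper bound is attained by one estimator, not computationally efficient, which needs neither the profile nor the smoothness.
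\end{abstract}

\section{Introduction}
Kernel methods estimate a regression function accurately when the sample is large. Often the population of interest supplies only a modest sample, while many related populations, such as hospitals or users, each supply a small one. Transfer learning seeks to exploit these source samples. Its main difficulty is that some sources help, others harm, and the analyst is not told which are which.

\citet{wang} study this problem in a reproducing kernel Hilbert space (RKHS) under posterior drift. They call a source $h$-transferable if its regression function is within RKHS distance $h$ of the target function. When the set $\cA_h$ of such sources is unknown, they rank the sources by estimated distance and aggregate the resulting kernel ridge estimators. Their Theorem 4.9 states, without an identifiability condition, the squared error rate
\begin{equation}\label{eq:wang}
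\inf_{h\ge0}\Big\{(n_{\cA_h}+n_0)^{-\frac{2r}{2r+\alpha}}+h^{\frac{2\alpha}{1+\alpha}}n_0^{-\frac1{1+\alpha}}\Big\}+\frac{\log m\log n_0}{n_0}.
\end{equation}
Here $m$ is the number of sources, $n_0$ and $n_{\cA_h}$ are the target and transferable sample sizes, and $r$ and $\alpha$ are the smoothness and capacity exponents.

This guarantee rests on consistency of the ranking, an asymptotic statement about fixed regression functions. It does not cover sources that are too small to be ranked one at a time, although such sources may be very informative collectively. Can any method attain \eqref{eq:wang} uniformly? If not, what is the best possible accuracy?

We answer both questions. Let each source have $n$ observations, let $h_s$ bound the $s$-th smallest distance to the target, and let $\mu_k$ be the eigenvalues of the kernel. The minimax rate for the profile $\bh=(h_1,\dots,h_m)$ is
\begin{equation}\label{eq:Psi}
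\Psi(\bh)=\frac1{n_0}+\max_{k\ge1}\,\min\Big\{\mu_k^{2r},\ \frac{k}{n_0},\ \min_{1\le s\le m}\Big[h_s^2\mu_k+\frac{k}{sn}+\pi_k(s,\mu_k^r)\Big]\Big\},
\end{equation}
where, with the convention that an empty minimum is $+\infty$,
\begin{equation}\label{eq:pi}
\pi_k(s,R)=\min_{t\in\{1,\dots,\lfloor n/2\rfloor\}}\Big(\frac ms\Big)^{1/t}\Big\{\min\Big(\frac1{n\sqrt k},\frac{R^2}{k}\Big)+\frac1n\Big(\frac km\Big)^{1/(2t)}\Big\}.
\end{equation}
Without $\pi_k$, formula \eqref{eq:Psi} is the usual balance of bias and variance for known sources. Thus $\pi_k$ is the price of not knowing them.

\subsection{Our contributions}
\begin{itemize}
\item \textit{Methodology:} We introduce a list reduction estimator, LR-TKR, which never ranks or selects the sources. It uses them to shrink an exponentially long list of candidates until the target sample can choose among the survivors. Its key step decomposes an arbitrary weighted list into few small balls and a family of shells, each of which concentrates like a sphere of prescribed dimension. This makes moments of every order usable.
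\item \textit{Minimax theory:} Theorems \ref{thm:upper} and \ref{thm:lower} establish \eqref{eq:Psi} nonasymptotically, up to logarithmic factors. They impose no condition on eigenvalue decay, on the eigenfunctions, or on the relation between $n_0$, $n$ and $m$. Theorem \ref{thm:design} extends the upper bound to an unknown covariate distribution under the capacity condition of \citet{wang}.
\item \textit{The price of adaptation:} We show that \eqref{eq:wang} is uniformly attainable up to logarithms when $n\gtrsim n_0$, and that in general no method attains it. When transferable sources are rare, even the first-order Sobolev kernel has infinitely many rate formulas, at least one for each moment order (Corollary \ref{cor:phases}).
\end{itemize}

\subsection{Related works}
For sparse linear and generalized linear models, \citet{li} and \citet{tian} detect informative sources under additional identifiability conditions. Adaptive nonparametric procedures for a bounded number of sources appear in \citet{caiwei} and \citet{caipu}. With many sources, \citet{hk} and \citet{hx} prove that oracle classification rates can be unattainable. For mean estimation, \citet{blanchard} give upper bounds, and \citet{cm} study the worst-case ratio to the oracle risk. The latter determine this ratio for fixed $m$ and leave a polynomial gap for growing $m$. We determine the risk itself, for each profile and any $m$.

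The closest techniques come from robust statistics. Producing a list from untrusted data and choosing from it with trusted data is due to \citet{csv}. Moments across small batches are used for linear regression by \citet{kong}, \citet{jain} and \citet{dkklp}, and \citet{dk} use high moments to construct small covers. These works concern algorithms and do not give the minimax risk considered here. In the Gaussian mean-shift model, \citet{kg} obtain sharp univariate rates. With a majority of inliers, \citet{dikp} reduce the dimension $k$ repeatedly by downweighting shifts of squared norm above $\sqrt k$ and taking principal components. Their mechanism underlies the term $1/(n\sqrt k)$ in \eqref{eq:pi} when $t=1$. It relies on the eigenspaces of a second moment matrix, which our shells replace for general $t$.

Our decomposition is a Euclidean analogue of the spread approximation of set families \citep{alwz,kz}. The multiplicative update shares weight in the manner of \citet{hw}. The lower bound combines moment matching \citep{lns} with a hidden direction \citep{dks}.

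\subsection{Paper organization}
Section \ref{sec:prelim} sets out the model and Section \ref{sec:method} constructs the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:con} discusses their limits. All proofs are in the Supplemental Material that follows.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Assume $n_0\ge3$, and put $N=n_0+mn$ and $L=\lceil\log N\rceil\ge2$. The Euclidean and Hilbert--Schmidt norms are denoted by $\|\cdot\|$, the centered Euclidean ball of radius $R$ by $B_R$, and the point mass at $u$ by $\delta_u$. Let $\clip(x)=\max\{-1,\min(1,x)\}$ and $a\wedge b=\min(a,b)$. The constant $C$ may change between appearances. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

\subsection{Reproducing kernel}
Let $\sn$ be a probability measure on $\mathcal X$. Let $K$ be a measurable kernel with separable RKHS $\cH_K$, normalized so that $K(\bx,\bx)\le1$. The operator $L_Kf=\int K_{\bx}f(\bx)\,d\sn$, where $K_{\bx}=K(\bx,\cdot)$, has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ with sum at most one. In particular $\mu_k\le1/k$. For $\mu_j>0$, the eigenfunctions $\psi_j$ are orthonormal in $\mathcal L_2(\sn)$ and the functions $\sqrt{\mu_j}\psi_j$ are orthonormal in $\cH_K$. We set $\psi_j=0$ if $\mu_j=0$. For $r\ge1/2$, define
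\[
\mathcal F_r=\Big\{\sum_{j:\mu_j>0}\theta_j\psi_j:\ \sum_{j:\mu_j>0}\theta_j^2\mu_j^{-2r}\le1\Big\}.
\]
This is the source condition $f=L_K^rg$ with $\|g\|_\sn\le1$. It implies $\|f\|_\infty\le\|f\|_K\le1$. The marginal $\sn$ is treated as known except in Theorem \ref{thm:design}.

\subsection{Multi-source, target model and similarity profile}
We observe $m+1$ independent samples, each consisting of i.i.d.\ pairs $(\bx,y)$ with $\bx\sim\sn$. Sample $0$ is the target and has size $n_0$. Samples $1,\dots,m$ are the sources and have size $n$. In sample $i$ we have $E[y\mid\bx]=f^{(i)}(\bx)$. Following \citet{wang}, let
\[
\cA_h=\{1\le i\le m:\ \|f^{(i)}-f^{(0)}\|_K\le h\}.
\]
A \emph{profile} is a vector $\bh$ with $0\le h_1\le\dots\le h_m\le2$. The model \emph{obeys} $\bh$ if $|\cA_{h_s}|\ge s$ for every $s$. This condition is invariant under relabeling of the sources. On $\mathcal F_r$, the value $h_s=2$ imposes no restriction. The \emph{two-level profile} $(s,h)$ has $h_1=\dots=h_s=h$ and all other entries equal to $2$. It says only that some $s$ sources are $h$-transferable.

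\section{Transfer Learning by List Reduction}\label{sec:method}
\subsection{Reduction to blocks of coefficients}
Suppose $E[y^2\mid\bx]\le\sigma^2$ with $\sigma\ge1$. For each power of two $d\le n_0$, map an observation to
\[
W=\sigma^{-1}y\,\big(\psi_d(\bx),\dots,\psi_{2d-1}(\bx)\big)\in\RR^d.
\]
In sample $i$, the mean $\theta_i$ of $W$ is $\sigma^{-1}$ times a block of coefficients of $f^{(i)}$, and $\operatorname{Cov}(W)\preceq I$. If all regression functions lie in $\mathcal F_r$, then
\begin{equation}\label{eq:block}
\|\theta_i\|\le\mu_d^r,\qquad\|\theta_i-\theta_0\|^2\le\mu_d\|f^{(i)}-f^{(0)}\|_K^2.
\end{equation}
We estimate $\theta_0$ separately in each block.

\subsection{One round of list reduction}
A round has three main parameters: a dimension $k$, an even order $p=2t$ and a resolution $\varepsilon$. Its aim is to turn a list of size $e^{4kL}$ into one of size $e^{2kL}$ while retaining a point near $\theta_0$.

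\paragraph{Peeling.} Let $w$ be a positive measure with finite support $X$. For nonempty $Y\subset X$, let $a(Y)$ be the larger of $\varepsilon$ and the radius of the smallest ball containing $Y$. Choose $Y$ to maximize $w(Y)a(Y)^{-k}$, breaking ties by a fixed rule. Let $a=a(Y)$, and let $c$ be the center of that smallest ball. It lies in the convex hull of $Y$.
\begin{itemize}
\item If $a<2\varepsilon$, remove $Y$ from $X$ and call it a \emph{core} with center $c$.
\item If $a\ge2\varepsilon$, remove $S=\{u\in Y:\|u-c\|>a/2\}$ and call it a \emph{shell} with center $c$ and radius $a$.
\end{itemize}
Repeat until $X$ is empty. For $u$ in a shell $S$, put $v_u=4(u-c)/\|u-c\|^2$. Let $\Pi_S$ be the law of $v_u$ when $u$ is drawn from $S$ in proportion to $w$.

\paragraph{Moment statistics.} Given $n'\ge p$ observations from source $i$ and a finitely supported law $\Pi$, define
\begin{equation}\label{eq:U}
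U(\Pi,c)=\binom{n'}{p}^{-1}\sum_{J\subset\{1,\dots,n'\},\,|J|=p}E_{v\sim\Pi}\prod_{l\in J}\ip{W_l-c}{v}.
\end{equation}
Its mean is $E_{v\sim\Pi}\ip{\theta_i-c}{v}^p$, which is nonnegative because $p$ is even. Hence no source casts a negative vote on average. A negative source can still vote for many candidates at once, and a screening step discards it for any shell in which it does so. Algorithm \ref{alg:reduce} combines these steps.

\begin{algorithm}[t]
\caption{\textbf{One round of list reduction}}\label{alg:reduce}
\begin{algorithmic}[1]
\REQUIRE A list $\cU$, at most $m$ sources of size $n$, parameters $k,t,\varepsilon,s,m$, and a screening switch.
\STATE Set $p=2t$, $H=4kL$, $\eta=10^4H/s$, $\tau=10^{-4}s/m$, $w=\sum_{u\in\cU}\delta_u$ and $\cU'=\{0\}$.
\FOR{each source in turn}
\STATE \textbf{Peeling step.} Peel $w$ and add the centers of all cores to $\cU'$.
\STATE \textbf{Screening step.} If screening is off, set $F_S=1$ for each shell $S$. Otherwise take $2L$ disjoint subsamples of size $\lfloor n/(4L)\rfloor$. Set $F_S=1$ if $U(\Pi_S,c_S)\le2\tau$ on more than half of them, and $F_S=0$ if not.
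\STATE \textbf{Scoring step.} From the observations not used for screening, compute $M(u)=1+\frac1{20}F_S\clip\big(\eta\,U(\delta_{v_u},c_S)\big)$ for each shell $S$ and $u\in S$.
\STATE \textbf{Updating step.} Replace $w$ by $\sum_{\text{shells }S}\big\{\sum_{u\in S}M(u)w(u)\delta_u+m^{-1}w(S)\delta_{c_S}\big\}$.
\ENDFOR
\ENSURE The list $\cU'$.
\end{algorithmic}
\end{algorithm}

\subsection{Transfer learning with an unknown profile}\label{sec:schedule}
Let $A$ be a sufficiently large universal constant and put $\bar L=AL$. A triple $(s,R,\Delta)$ with $1\le s\le m$, $R\le1$ and $\Delta\ge1/n_0$ is \emph{feasible} for block $d$ if
\begin{equation}\label{eq:feasible}
\frac k{sn}+\pi_k(s,R)\le\Delta\qquad\text{for all integers }k\text{ with }n_0\Delta<k\le d.
\end{equation}
For a feasible triple we build a list $\cU(s,R,\Delta)$ from the sources alone. Put $\varepsilon^2=\bar L^8\Delta$. If $\varepsilon\ge R$, the list is $\{0\}$. Otherwise proceed as follows.
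\begin{enumerate}
\item Start from an $\varepsilon$-net of $B_R$ with at most $(3/\varepsilon)^d$ points.
\item If $n\varepsilon^2\ge\bar L^5$, cut every source into $\lfloor n/n_1\rfloor$ sources of size $n_1=\lceil\bar L^5/\varepsilon^2\rceil$, and set $(s_1,m_1)=\lfloor n/n_1\rfloor(s,m)$. Otherwise set $(n_1,s_1,m_1)=(n,s,m)$.
\item Assign the sources independently and uniformly to $2L$ groups.
\item For $k=d,d/2,\dots$, as long as $k\ge\bar L^5n_0\Delta$, apply Algorithm \ref{alg:reduce} to the current list and a fresh group, with $(n_1,s_1/(4L),m_1)$ in place of $(n,s,m)$.
\end{enumerate}
If $n\varepsilon^2\ge\bar L^5$, each round uses $t=L$ with screening on. Otherwise it uses a $t$ attaining $\pi_k(s,R)$, with screening on exactly when $R^2/k>\bar L^2/(n\sqrt k)$.

The target sample enters through a standard rule, \textsc{Select}, which picks a nearly closest point of a list (Lemma \ref{lem:select}). Algorithm \ref{alg:main} gives the final estimator. Averaging over the random groups makes it nonrandomized without increasing its risk.

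\begin{algorithm}[t]
\caption{\textbf{LR-TKR}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The source and target samples, the eigenfunctions $\psi_j$, and $\sigma$.
\STATE Take disjoint target subsamples $\mathcal T_1,\mathcal T_2$ of size $\lfloor n_0/3\rfloor$.
\FOR{each power of two $d\le n_0$}
\STATE For each feasible triple with $s\in\{1,\dots,m\}$ and $R,\Delta\in\{2^{-j}:0\le j\le2L\}$, apply \textsc{Select} to $\cU(s,R,\Delta)$ using $\mathcal T_1$.
\STATE Apply \textsc{Select} to these outputs and the zero vector using $\mathcal T_2$. Call the result $(\widehat\vartheta_d,\dots,\widehat\vartheta_{2d-1})$.
\ENDFOR
\ENSURE $\widehat f=\sigma\sum_j\widehat\vartheta_j\psi_j$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}
We use two assumptions.

\begin{assumption}\label{as:noise}
In every sample, $E[y^2\mid\bx]\le\sigma^2$ for a given $\sigma\ge1$.
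\end{assumption}

\begin{assumption}\label{as:smooth}
For some $r\ge1/2$, we have $f^{(i)}\in\mathcal F_r$ for $i=0,\dots,m$.
\end{assumption}

The first is weaker than the Bernstein condition of \citet{wang}, and the second is their source condition with unit radius. Let $\cP(\bh)$ consist of the models that satisfy both assumptions and obey $\bh$. The minimax risk is
\[
\Risk(\bh)=\inf_{\widetilde f}\sup_{P\in\cP(\bh)}E_P\|\widetilde f-f^{(0)}\|_\sn^2.
\]

\subsection{Optimal convergence rates for LR-TKR}

\begin{theorem}[\textbf{Upper bound of LR-TKR}]\label{thm:upper}
There is a universal constant $C$ such that, for every $r\ge1/2$ and every profile $\bh$,
\[
\sup_{P\in\cP(\bh)}E_P\|\widehat f-f^{(0)}\|_\sn^2\le C\sigma^2L^{11}\,\Psi(\bh).
\]
\end{theorem}

The estimator uses neither $r$ nor $\bh$, so the bound holds with $\bh$ equal to the true sorted distances. The next theorem shows that it is sharp as soon as a fixed fraction of the sources may be negative.

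\begin{theorem}[\textbf{Minimax lower bound}]\label{thm:lower}
Let $0<\gamma\le1/2$, and suppose that $h_s=2$ for all $s>(1-\gamma)m$. There is $c_\gamma>0$, depending only on $\gamma$, such that
\[
\Risk(\bh)+\frac1{n_0}\ge c_\gamma L^{-4}\,\Psi(\bh).
\]
If $\gamma=1/2$ and $\mu_1^{2r}\ge1/n_0$, the term $1/n_0$ on the left can be omitted. Both statements hold even if the responses are restricted to $\{-1,1\}$.
\end{theorem}

Since the responses are bounded, the lower bound also applies under the noise condition of \citet{wang}.

\begin{remark}
Formula \eqref{eq:pi} has the following reading. In dimension $k$, a group of $s$ sources displaced by $\varepsilon$ contributes $s\varepsilon^{2t}$ to the moment of order $2t$ in its direction. Sampling error, taken uniformly over directions, masks a contribution of order $\sqrt{km}/n^t$. Negative sources can form an isotropic cloud of variance $b$ per coordinate, which masks a further $mb^t$. The cloud can be screened out if $b\gg1/(n\sqrt k)$, and it leaves $B_R$ if $b\gg R^2/k$. The transferable sources are hidden only when they are masked at every order.
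\end{remark}

Knowledge of $\sn$ can be dispensed with under the usual condition on the effective dimension $\cN(\lambda)=\operatorname{Tr}\{(L_K+\lambda I)^{-1}L_K\}$.

\begin{theorem}[\textbf{Unknown marginal distribution}]\label{thm:design}
Let $r\in[1/2,1]$, and suppose that $\cN(\lambda)\le Q\lambda^{-\alpha}$ for all $\lambda>0$, with $\alpha\in(0,1]$. There is an estimator $\check f$, using only the data and $(K,\sigma,r,\alpha)$, such that for every profile
\[
\sup_{P\in\cP(\bh)}E_P\|\check f-f^{(0)}\|_\sn^2\le C_Q\,\sigma^2L^{C}\big\{\Psi(\bh)+N^{-\frac{2r}{2r+\alpha}}\big\},
\]
where $C$ is universal. If $\mu_k\asymp k^{-1/\alpha}$, the last term is $O(\Psi(\bh))$.
\end{theorem}

\subsection{The price of unknown transferable sources}
Let $\Psi^\circ(\bh)$ denote \eqref{eq:Psi} with $\pi_k$ deleted. An oracle that knows the order of the sources can use, in each block, the zero vector, the target mean, or the pooled mean of the $s$ nearest sources. By \eqref{eq:block}, its risk is $O(\sigma^2L\Psi^\circ)$. Constants in this subsection may depend on $r$, $\alpha$, $\gamma$, $t$ and the constants in the spectral assumptions.

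\begin{corollary}[\textbf{Large sources}]\label{cor:large}
We always have $\Psi(\bh)\lesssim\Psi^\circ(\bh)+L/n$. Under the conditions of Theorem \ref{thm:design}, if $m\ge2$ and $n\gtrsim n_0$, the rate \eqref{eq:wang} is attained uniformly up to a power of $L$.
\end{corollary}

\begin{corollary}[\textbf{A fixed fraction of transferable sources}]\label{cor:dense}
Let $\mu_k\asymp k^{-1/\alpha}$ with $0<\alpha<1$, and let $n\ge2$. For the two-level profile $(s,h)$ with $s\ge\gamma m$,
\begin{align*}
\Psi\asymp n_0^{-\frac{2r}{2r+\alpha}}\wedge\Big\{&(mn)^{-\frac{2r}{2r+\alpha}}+h^{\frac{2\alpha}{1+\alpha}}n_0^{-\frac1{1+\alpha}}+n_0^{-1}\\
&+\underbrace{(mn^2)^{-\frac{2r}{4r+\alpha}}+\Big((n_0n^2)^{-\frac13}\wedge n_0^{-\frac{2r+\alpha}{2r+2\alpha}}\Big)}_{\text{Price of unknown sources}}\Big\}.
\end{align*}
\end{corollary}

For example, take $r=\alpha=3/4$, $m=n_0$ and $n\asymp n_0^{3/4}$, and let $99\%$ of the sources equal the target. Then \eqref{eq:wang} is $n_0^{-1}$ and the minimax risk is $n_0^{-5/6}$, both up to logarithms. The target alone gives $n_0^{-2/3}$. So transfer helps polynomially, but no estimator attains \eqref{eq:wang} uniformly.

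Only second moments matter in Corollary \ref{cor:dense}. When the transferable sources are rare, every order takes its turn.

\begin{corollary}[\textbf{Infinitely many phases}]\label{cor:phases}
Let $\mu_k^{2r}\asymp k^{-2}$ and consider the two-level profile $(s,0)$. For every integer $t\ge1$ there is a nonempty open set of exponents $(e_1,e_2,e_3)$ such that, when $n\asymp n_0^{e_1}$, $m\asymp n_0^{e_2}$, $s\asymp n_0^{e_3}$ and $n_0\to\infty$,
\[
\Psi\asymp\Big(\frac ms\Big)^{\frac2{3t}}(n_0n^2)^{-\frac13}.
\]
On this set, $\Psi$ is polynomially larger than $\Psi^\circ$ and polynomially smaller than the target-only rate.
\end{corollary}

Consequently, no finite expression built from monomials in $(n_0,n,m,s)$ by sums and minima describes the minimax rate.

\section{Conclusion}\label{sec:con}
This paper identifies the minimax rate of kernel-based transfer learning when the transferable sources are unknown. Sources that are too small to be assessed individually can still improve the rate, and the improvement is governed by a hierarchy of moments. Several questions remain. LR-TKR runs in exponential time, and we do not know which phases are attainable in polynomial time. The powers of $L$ have not been optimized. We have not treated unequal source sizes, and the lower bound covers neither a vanishing fraction of negative sources nor a prescribed Gaussian noise law.

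\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\Large\bf Supplemental Material}\end{center}

\section{Auxiliary Lemmas}
In this section and the next, all observations are independent vectors with covariance at most $I$, identically distributed within each sample.

\begin{lemma}[\textbf{Peeling}]\label{lem:peel}
Let $w$ be supported in $B_1$, with total mass $|w|$ and smallest atom $w_{\min}$. Let $k\ge1$ and $\varepsilon\le1$. Peeling terminates and produces at most $1+\varepsilon^{-k}\log(|w|/w_{\min})$ cores. For each shell $S$ of radius $a$, each even $p\ge2$ and each $z$,
\begin{equation}\label{eq:shell}
\max_{u\in S}\|v_u\|\le\frac8a,\qquad\big(E_{v\sim\Pi_S}\ip vz^p\big)^{1/p}\le32\sqrt{\frac pk}\,\frac{\|z\|}a.
\end{equation}
\end{lemma}

\begin{proof}
Consider one step, with remaining set $X$ and maximizer $Y$. By maximality, every ball $B$ of radius $a'\ge\varepsilon$ satisfies
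\begin{equation}\label{eq:max}
w(X\cap B)\le(a'/a)^kw(Y).
\end{equation}
Taking $B=B_1$ shows that a core removes at least a fraction $\varepsilon^k$ of the remaining mass. That mass is at least $w_{\min}$ before the last core is removed, which bounds the number of cores.

For a shell, \eqref{eq:max} with $a'=a/2$ gives $w(S)\ge w(Y)/2$. Thus every step removes a point. Let $\|z\|=1$ and $0\le x\le1$. If $u\in Y$ and $\ip{u-c}z\ge xa$, then
\[
\|u-c-xaz\|^2\le a^2(1-x^2).
\]
By \eqref{eq:max}, these points have mass at most $\max\{1-x^2,1/4\}^{k/2}w(Y)\le e^{-kx^2/2}w(Y)$. For $u$ drawn from $S$, it follows that $P(|\ip{u-c}z|\ge xa)\le4e^{-kx^2/2}$ for all $x\ge0$. Integration gives
\[
E\ip{u-c}z^p\le4(2/k)^{p/2}(p/2)!\,a^p\le(2a)^p(p/k)^{p/2}.
\]
Now \eqref{eq:shell} follows from $\|u-c\|>a/2$.
\end{proof}

\begin{lemma}[\textbf{Variance}]\label{lem:var}
Let $v,v'$ be independent with law $\Pi$. Put $q=E\ip{\theta_i-c}v^p$ and $\varkappa=(E\ip v{v'}^p)^{1/p}$. The statistic \eqref{eq:U} has mean $q$ and variance at most
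\[
\max\big\{q^2/100,\ (201p^2\varkappa/n')^p\big\}.
\]
\end{lemma}

\begin{proof}
Let $Z_l=W_l-\theta_i$ and $T_j=E[\ip{\theta_i-c}v^{p-j}v^{\otimes j}]$. Expanding the products gives
\[
U(\Pi,c)-q=\sum_{j=1}^p\binom pj\binom{n'}j^{-1}\sum_{|J|=j}\Big\langle T_j,\bigotimes_{l\in J}Z_l\Big\rangle.
\]
The inner products are centered and mutually uncorrelated. Since $\operatorname{Cov}(Z_l)\preceq I$, each has second moment at most
\[
\|T_j\|^2=E\big[\ip{\theta_i-c}v^{p-j}\ip{\theta_i-c}{v'}^{p-j}\ip v{v'}^j\big]\le q^{2(p-j)/p}\varkappa^j,
\]
by H\"older's inequality. As $\binom pj/\binom{n'}j\le(p/n')^j$, the variance is at most $(q^{2/p}+p\varkappa/n')^p-q^2$. If $q^{2/p}\ge200p^2\varkappa/n'$, this is at most $(e^{1/200}-1)q^2\le q^2/100$. Otherwise it is at most $(201p^2\varkappa/n')^p$.
\end{proof}

\begin{lemma}[\textbf{Clipping}]\label{lem:clip}
Let $Y$ have mean $x\ge0$ and variance at most $\max(x^2/100,\beta)$, where $\beta\le1/400$. Put $G=\clip(Y)$ and $\bar x=x\wedge1$. Then
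\[
E(1+G/20)\le1+\bar x+\beta,\qquad E\big[(1+G/20)^{-1}\big]\le1-\bar x/100+\beta.
\]
\end{lemma}

\begin{proof}
We claim that $0.4\bar x-\beta\le EG\le2\bar x+\beta$ and $EG^2\le2\bar x+\beta$. If $x\le1/2$, this follows from $G^2\le Y^2$ and
\[
|G-Y|\le(|Y-x|-1/2)_+\le(Y-x)^2/2.
\]
If $x>1/2$, the upper bounds are trivial. Chebyshev's inequality gives $P(Y<x/2)\le1/25$, so $EG\ge0.48\bar x-0.04\ge0.4\bar x$. The lemma follows from the claim and $(1+G/20)^{-1}\le1-G/20+G^2/200$.
\end{proof}

\begin{lemma}[\textbf{Selection}]\label{lem:select}
Let $\theta_0\in B_1$, and let $\cU\subset B_1$ be a fixed nonempty finite set. There is a rule \textsc{Select}, using $\lfloor n_0/3\rfloor$ target observations, whose output $\widehat u\in\cU$ satisfies, with probability at least $1-N^{-3}$,
\[
\|\widehat u-\theta_0\|\le3\dist(\theta_0,\cU)+C\sqrt{(\log|\cU|+L)/n_0}.
\]
\end{lemma}

\begin{proof}
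We use the standard median-of-means argument \citep{lm}. For each unit vector $z$ parallel to a difference of two points of $\cU$, estimate $\ip{\theta_0}z$ by the median $\widehat m_z$ of $\lceil8(2\log|\cU|+3L)\rceil$ subsample means. If there are too few observations, set $\widehat m_z=0$. By the inequalities of Chebyshev and Hoeffding and a union bound, all errors are at most $e_0=C\sqrt{(\log|\cU|+L)/n_0}$ with the stated probability. Let $\widehat u$ minimize $\max_z|\ip uz-\widehat m_z|$, and let $u^*$ be a point of $\cU$ closest to $\theta_0$. Taking $z$ parallel to $\widehat u-u^*$ gives $\|\widehat u-u^*\|\le2(\|u^*-\theta_0\|+e_0)$.
\end{proof}

\section{Analysis of List Reduction}

\begin{proposition}[\textbf{One round}]\label{prop:round}
Consider Algorithm \ref{alg:reduce} with $s\le m\le N$ and $1/N\le\varepsilon\le1$. Suppose that $\theta_0$, all source means and the fixed list $\cU$ lie in $B_R$, where $R\le1$. Call source $i$ \emph{good} if $\|\theta_i-\theta_0\|\le\varepsilon/12$, and suppose that at least $s$ sources are good. Put $\Xi=AL^4(m/s)^{1/t}$ and assume
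\begin{gather*}
\log|\cU|\le4kL,\qquad\dist(\theta_0,\cU)\le5L\varepsilon,\qquad AL^2\le k\le s/(AL),\\
t\le L\wedge(n/2),\qquad\varepsilon^2\ge\Xi\,n^{-1}(k/m)^{1/(2t)}.
\end{gather*}
Assume also one of the following:
\begin{enumerate}
\item[(i)] screening is off and $\varepsilon^2\ge\Xi R^2/k$;
\item[(ii)] screening is on, $\varepsilon^2\ge\Xi/(n\sqrt k)$, $k\ge\Xi$ and $n\ge AL^2$.
\end{enumerate}
Then $\cU'\subset B_R$ and $\log|\cU'|\le2kL$. With probability at least $1-2e^{-H}$,
\[
\dist(\theta_0,\cU')\le\dist(\theta_0,\cU)+2\varepsilon.
\]
\end{proposition}

\begin{proof}
The constants $C$ below do not depend on $A$. Note that $\eta\le1$ and $\eta\tau=H/m\le10^{-4}$. When a source is processed, expectations are conditional on the earlier sources, so the peeling is fixed.

\emph{Step 1: size of the output.} All centers stay in $B_R$ by convexity. At all times $|w|\le e^H(2.05)^m$, and every atom has mass at least $(2m)^{-m}$. Hence $\log(|w|/w_{\min})\le6N^2$. Lemma \ref{lem:peel} gives $|\cU'|\le1+N(1+6N^{k+2})\le N^{k+5}\le e^{2kL}$.

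\emph{Step 2: screening.} Fix a source $i$ and a shell $S$ with center $c$ and radius $a\ge2\varepsilon$. Put $q=E_{v\sim\Pi_S}\ip{\theta_i-c}v^p$. We show that
\begin{align}
P(F_S=1)\,(\eta q\wedge1)&\le4H/m,\label{eq:sound}\\
P(F_S=1)&\ge1/2\quad\text{if $i$ is good and }\dist(\theta_0,S)\le5L\varepsilon.\label{eq:complete}
\end{align}
By \eqref{eq:shell},
\begin{equation}\label{eq:q}
q^{1/t}\le CL\|\theta_i-c\|^2/(ka^2).
\end{equation}
In case (i), the right side is at most $CLR^2/(k\varepsilon^2)\le(C/A)(s/m)^{1/t}$. So $q\le\tau$, and both claims hold.

In case (ii), \eqref{eq:shell} gives $\varkappa\le C\sqrt{L/k}/\varepsilon^2$ for $\Pi_S$. Each screening subsample has size $n'\ge n/(8L)\ge p$. Therefore
\[
\Big(\frac{201p^2\varkappa}{n'}\Big)^p\le\Big(\frac{CL^{7/2}}{n\sqrt k\,\varepsilon^2}\Big)^{2t}\le\Big(\frac CA\Big)^{2t}\Big(\frac sm\Big)^2\le\frac{\tau^2}{100}.
\]
Suppose $q\le\tau$ or $q\ge4\tau$. By Lemma \ref{lem:var}, each screening statistic falls on the opposite side of $2\tau$ from $q$ with probability at most $1/25$. At least half of them do so with probability at most $2^{2L}25^{-L}\le1/N\le H/m$. This proves \eqref{eq:sound} for $q\ge4\tau$, and for $q<4\tau$ it is immediate. Under the conditions of \eqref{eq:complete}, $\|\theta_i-c\|\le\varepsilon/12+5L\varepsilon+a\le4La$. Then \eqref{eq:q} and $k\ge\Xi$ give $q\le\tau$, which proves \eqref{eq:complete}.

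\emph{Step 3: scoring.} The scoring subsample has size $n'\ge\max(n/2,p)$. For $\Pi=\delta_{v_u}$ we have $\varkappa=\|v_u\|^2\le16/\varepsilon^2$, so
\[
\eta^2\Big(\frac{201p^2\varkappa}{n'}\Big)^p\le\eta^2\Big(\frac{CL^2}{n\varepsilon^2}\Big)^{2t}\le\eta^2\Big(\frac C{AL^2}\Big)^2\frac{s^2}{mk}\le\frac Hm.
\]
By Lemma \ref{lem:var}, Lemma \ref{lem:clip} applies to $\eta U(\delta_{v_u},c)$ with $\beta=H/m$ and $\bar x_u=(\eta\ip{\theta_i-c}{v_u}^p)\wedge1$. Screening and scoring are independent, whence
\begin{equation}\label{eq:mult}
EM(u)\le1+P(F_S=1)\bar x_u+\frac Hm,\qquad E[M(u)^{-1}]\le1-\frac{P(F_S=1)\bar x_u}{100}+\frac Hm.
\end{equation}
The $w$-average of $\bar x_u$ over $S$ is at most $\eta q\wedge1$. By \eqref{eq:sound}, one source multiplies the expected total mass by at most $1+(1+5H)/m$. The final measure thus satisfies
\begin{equation}\label{eq:total}
E|w_{\rm end}|\le e^{H}e^{1+5H}\le e^{7H}.
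\end{equation}

\emph{Step 4: a tracked candidate.} Start at a point $u$ of $\cU$ closest to $\theta_0$. Before each source is read, consider the cell containing $u$. If it is a core, stop. If it is a shell with center $c$ and
\[
\ip{\theta_0-c}{u-c}\le\tfrac13\|u-c\|^2,
\]
then \emph{jump} to $c$. Otherwise \emph{stay} at $u$. This decision depends only on earlier sources.

At a jump, $\|\theta_0-c\|^2\le\|\theta_0-u\|^2-\varepsilon^2/3$, because $\|u-c\|>\varepsilon$. So the distance to $\theta_0$ never increases, and there are at most $75L^2$ jumps. If we ever stop, the center of that core proves the proposition. It remains to bound the probability of never stopping.

If we stay and source $i$ is good, then $\ip{\theta_i-c}{u-c}\ge\|u-c\|^2/4$. Hence $\ip{\theta_i-c}{v_u}\ge1$ and $\bar x_u\ge\eta$. Let $M_i$ be the multiplier of the tracked point at source $i$. By \eqref{eq:complete}, \eqref{eq:mult} and successive conditioning,
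\[
Z=\prod_{i:\ \text{stay}}M_i^{-1}\exp\Big(\frac{\eta}{200}\mathbf 1\{i\text{ good}\}-\frac Hm\Big)
\]
has $EZ\le1$. A jump retains at least a fraction $1/m$ of the tracked weight. If we never stop, we stay at no fewer than $s-75L^2\ge s/2$ good sources. Since $75L^3\le H$ and $\eta s=10^4H$, on that event
\[
|w_{\rm end}|\ge m^{-75L^2}Z^{-1}e^{\eta s/400-H}\ge Z^{-1}e^{23H}.
\]
This forces $Z>e^H$ or $|w_{\rm end}|>e^{8H}$. By Markov's inequality and \eqref{eq:total}, each has probability at most $e^{-H}$.
\end{proof}

The jumps are what make the loss of accuracy additive. Without them the resolution would have to exceed the current error, and the error would grow geometrically over the rounds.

\begin{proposition}[\textbf{All rounds}]\label{prop:list}
Let $(s,R,\Delta)$ be feasible. Suppose that there are at most $m$ sources and that all means lie in $B_R$. If $d>n_0\Delta$, suppose also that at least $s$ sources satisfy $\|\theta_i-\theta_0\|^2\le\Delta$. Then $\cU=\cU(s,R,\Delta)$ has $\log|\cU|\le CL^6n_0\Delta$, and $\dist(\theta_0,\cU)^2\le CL^{10}\Delta$ with probability at least $1-N^{-3}$.
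\end{proposition}

\begin{proof}
The case $\varepsilon\ge R$ is trivial, so let $\varepsilon<R\le1$. The initial net has log-cardinality at most $2dL$. This settles the case in which no round is run. Otherwise $d>n_0\Delta$, and \eqref{eq:feasible} gives $sn\Delta\ge d$. There are at most $2L$ rounds. In each of them $k\ge\bar L^5$, and the quantity $\Xi$ of Proposition \ref{prop:round} satisfies
\[
\Xi=AL^4(4Lm/s)^{1/t}\le\tfrac13\bar L^5(m/s)^{1/t}.
\]

\emph{Case 1: $n\varepsilon^2\ge\bar L^5$.} Here $s_1\ge sn/(2n_1)\ge sn\varepsilon^2/(4\bar L^5)\ge\bar L^3d/4$. With $t=L$ we have $\Xi\le\bar L^5\le\min(n_1\varepsilon^2,n_1,k)$, and also $k\le m_1$. These inequalities give the conditions on $t$ and $\varepsilon$ in Proposition \ref{prop:round}, together with (ii).

\emph{Case 2: $n\varepsilon^2<\bar L^5$.} Here $n\Delta<\bar L^{-3}$, so $s_1=s\ge\bar L^3d$. The chosen order satisfies $m^{-1/(2t)}\le n\pi_k(s,R)\le n\Delta<1/e$, so $t\le L$. By \eqref{eq:feasible},
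\[
\Xi\Big\{\min\Big(\frac1{n\sqrt k},\frac{R^2}k\Big)+\frac1n\Big(\frac km\Big)^{1/(2t)}\Big\}\le\bar L^5\Delta=\bar L^{-3}\varepsilon^2.
\]
If $R^2/k\le\bar L^2/(n\sqrt k)$, then (i) follows. Otherwise $n\ge\bar L^2$ and the inner minimum is $1/(n\sqrt k)$. Then $\Xi\le\bar L^5n\Delta\sqrt k\le\bar L^2\sqrt k\le k$, and (ii) follows.

In both cases $s_1/(4L)\ge\bar Ld\ge ALk$ and $\sqrt\Delta\le\varepsilon/12$. By Chernoff's inequality, a given group contains fewer than $s_1/(4L)$ good sources with probability at most $e^{-s_1/(16L)}\le e^{-\bar L}$. Condition on the groups and apply Proposition \ref{prop:round} successively. The output bound $2kL$ of one round is the input bound $4(k/2)L$ of the next. After $j\le2L$ successful rounds, the distance is at most $(1+2j)\varepsilon\le5L\varepsilon$. The total failure probability is at most $6Le^{-\bar L}\le N^{-3}$. The last round has $k<2\bar L^5n_0\Delta$, which gives the size bound. That bound is deterministic, by Step 1 above.
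\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}
Write $\Psi=\Psi(\bh)$ and fix a block $d$. We show that some candidate entering the final selection has squared error $O(L^{10}\Psi)$ with probability at least $1-2N^{-3}$. If $\mu_d^{2r}\le\Psi$ or $\Psi>1/4$, the zero vector will do.

Otherwise choose grid values $R\in[\mu_d^r,2\mu_d^r]$ and $\Delta\in[4\Psi,8\Psi]$. If $d\le n_0\Delta$, take $s=1$. If not, consider any $k$ with $n_0\Delta<k\le d$. Both $\mu_k^{2r}$ and $k/n_0$ exceed $\Psi$. By \eqref{eq:Psi}, some $s(k)$ therefore satisfies
\[
h_{s(k)}^2\mu_k+\frac k{s(k)n}+\pi_k(s(k),\mu_k^r)\le\Psi.
\]
Let $s=\max_ks(k)$. Then $h_s^2\mu_d\le\Psi$, so by \eqref{eq:block} at least $s$ sources have $\|\theta_i-\theta_0\|^2\le\Delta$. Since $\pi_k$ decreases in $s$ and $R^2\le4\mu_k^{2r}$, the triple $(s,R,\Delta)$ is feasible. Proposition \ref{prop:list} and Lemma \ref{lem:select} give the required candidate.

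There are at most $1+m(2L+1)^2$ candidates. By Lemma \ref{lem:select} again, the final choice has squared error $O(L^{10}\Psi)$ with probability at least $1-3N^{-3}$. Its squared error never exceeds $4$. There are at most $2L$ blocks, and the omitted coefficients contribute at most $\mu_{n_0}^{2r}\le1/n_0$. Summing proves the theorem.\qed

\section{Proof of Theorem \ref{thm:lower}}
Let $\Psi_k$ be the $k$-th term of the maximum in \eqref{eq:Psi}, and let $k_0$ be a large universal constant. If $k<k_0$ or $k>n_0$, then $\Psi_k\le k_0/n_0$. Fix $k_0\le k\le n_0$ with $\Psi_k>0$, and put
\[
R=\mu_k^r,\qquad\zeta=2/\gamma,\qquad\Lambda=C_\gamma L^3,\qquad\varepsilon^2=\frac{\Psi_k}{960L\Lambda},
\]
where $C_\gamma$ is sufficiently large. For the first assertion it suffices to prove $\Risk(\bh)\ge\varepsilon^2/128$.

\paragraph{Step 1: the testing problem.}
For $\theta\in B_{R/2}\subset\RR^k$, the function $f_\theta=\sum_{j\le k}\theta_j\psi_j$ belongs to $\mathcal F_r$, and $\|f_\theta\|_\infty\le\|f_\theta\|_K\le\|\theta\|/\sqrt{\mu_k}\le1/2$. Let $P_\theta$ be the law of $(\bx,y)$ with $P(y\mid\bx)=(1+yf_\theta(\bx))/2$ for $y=\pm1$. Then
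\begin{equation}\label{eq:lr}
E_{P_0}\Big[\frac{dP_\theta}{dP_0}\frac{dP_{\theta'}}{dP_0}\Big]=1+\ip\theta{\theta'},\qquad\operatorname{KL}(P_\theta\|P_0)\le\|\theta\|^2.
\end{equation}
By the Varshamov--Gilbert bound, the sphere of radius $\varepsilon$ contains an $\varepsilon/2$-separated set $\mathcal V$ with $\log|\mathcal V|\ge k/12$. Draw the target parameter $u$ uniformly from $\mathcal V$.

Let $s$ be the number of indices $j$ with $h_j^2\mu_k<\Psi_k/3$. Since $\mu_k\ge\Psi_k$, we have $s\le(1-\gamma)m$. Call a configuration of source parameters in $B_{R/2}$ \emph{admissible} if at least $s$ of them equal $u$ and at most $\gamma m$ lie outside $\{u,0,-\zeta u\}$. An admissible configuration obeys $\bh$. Indeed, $(1+\zeta)\varepsilon/\sqrt{\mu_k}\le h_j$ for $j>s$, and the constraints with $j>(1-\gamma)m$ are void.

If $s=0$ or $k/(sn)\ge\Psi_k/3$, place $s$ sources at $u$ and the rest at $0$. The divergence of the data from $P_0^{\otimes N}$ is at most $(n_0+sn)\varepsilon^2\le k/100$, and Fano's inequality finishes the proof. We may therefore assume that $s\ge1$ and $\pi_k(s,R)\ge\Psi_k/3$.

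\paragraph{Step 2: the number of moments to match.}
Put $\omega=s/m$ and
\[
b=\min\Big\{\frac1{12n\sqrt k},\frac{R^2}{160kL}\Big\}.
\]
We have $\pi_k(s,R)\ge320L\Lambda\varepsilon^2$. By \eqref{eq:pi}, each positive integer $t\le n/2$ satisfies at least one of
\[
(\mathrm A_t)\quad\omega(\Lambda\varepsilon^2/b)^t\le1,\qquad\qquad(\mathrm B_t)\quad\omega(\Lambda n\varepsilon^2)^t\le\sqrt{k/m}.
\]
Taking $t=L$ in \eqref{eq:pi} shows that
\begin{equation}\label{eq:8n}
\pi_k(s,R)\le8/n\qquad\text{if }n\ge2L\text{ and }k\le N.
\end{equation}
Together with $\Psi_k\le1$, this gives $n\Psi_k\le\max(24,2L)$, and so $\Lambda n\varepsilon^2\le1/e$. In particular $(\mathrm B_L)$ holds. Let $t_0\le L$ be the least positive integer such that $(\mathrm B_{t_0})$ holds or $2t_0>n$. Put $D=2t_0-2$. If $t_0>1$, then $(\mathrm A_{t_0-1})$ holds. Since $\omega\le1$, in all cases
\begin{equation}\label{eq:Aj}
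\omega(\Lambda\varepsilon^2/b)^{j/2}\le1\qquad(0\le j\le D).
\end{equation}

\paragraph{Step 3: moments control the divergence.}
For a signed measure $\nu$, define
\[
\Mom_j(\nu)=\int\theta^{\otimes j}d\nu,\qquad[\nu]^2=\sum_{j=1}^n\binom nj\|\Mom_j(\nu)\|^2.
\]
For a probability measure $\nu$ on $B_{R/2}$, let $Q_\nu=\int P_\theta^{\otimes n}d\nu$. If $\nu_0\ge\delta_0/2$, then $Q_{\nu_0}\ge P_0^{\otimes n}/2$, and \eqref{eq:lr} gives
\begin{equation}\label{eq:chi}
\operatorname{KL}(Q_\nu\|Q_{\nu_0})\le\chi^2(Q_\nu\|Q_{\nu_0})\le2[\nu-\nu_0]^2.
\end{equation}
Let $G_v$ be the Gaussian law with mean zero and covariance $vI_k$, where $v\le b$. For $g\in\mathcal L_2(G_v)$ and independent $\theta,\theta'\sim G_v$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:smooth}
\sum_{j}4^j\binom nj\|\Mom_j(gG_v)\|^2\le E\big[g(\theta)g(\theta')e^{4n\ip\theta{\theta'}}\big]\le\|g\|_2^2(1-64n^2v^2)^{-k/4}\le2\|g\|_2^2.
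\end{equation}
Here we used $\binom nj\le n^j/j!$ and $64n^2b^2k\le1/2$.

\paragraph{Step 4: cancelling the moments of the transferable sources.}
Let $\bar u=u/\varepsilon$ and
\[
\xi_u=\omega\delta_u+\omega\zeta^{-(D+1)}\delta_{-\zeta u}.
\]
This measure is supported in $B_{R/2}$ and has mass at most $(1-\gamma)(1+\gamma/2)\le1-\gamma/2$. Its moments are $\Mom_j(\xi_u)=a_j\bar u^{\otimes j}$, where $a_{D+1}=0$, $|a_j|\le2\omega\varepsilon^j$ for $j\le D$, and $|a_j|\le2\omega(\zeta\varepsilon)^j$ for all $j$.

Let $v_0,\dots,v_L$ be the extremal points of the Chebyshev polynomial of degree $L$ rescaled to $[b/L^2,b]$. Lagrange interpolation gives weights $\kappa_l$ with $\sum_l\kappa_lq(v_l)=q(0)$ for every polynomial $q$ of degree at most $L$. Their signs alternate, so $\sum_l|\kappa_l|$ is the absolute value of the rescaled Chebyshev polynomial at zero. Hence
\[
\sum_l|\kappa_l|\le\Big(\frac{L+1}{L-1}\Big)^L\le9.
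\]
With $\mathrm{He}_j$ the monic Hermite polynomials, define
\[
g_l(\theta)=\sum_{j=1}^D\frac{a_j}{j!\,v_l^{j/2}}\mathrm{He}_j\Big(\frac{\ip\theta{\bar u}}{\sqrt{v_l}}\Big),\qquad\beta_u=\sum_l\kappa_lg_lG_{v_l}.
\]
Then
\[
\int e^{\ip z\theta}d\beta_u=\Big(\sum_{j=1}^D\frac{a_j\ip z{\bar u}^j}{j!}\Big)\sum_l\kappa_le^{v_l\|z\|^2/2},
\]
and the last sum is $1+O(\|z\|^{2L+2})$ as $z\to0$. Consequently
\begin{equation}\label{eq:match}
\Mom_j(\beta_u)=\Mom_j(\xi_u)\quad(1\le j\le D+1),\qquad\Mom_j(\beta_u)=0\quad(D<j\le2L).
\end{equation}

\paragraph{Step 5: making the measures positive.}
Put $g_*=\gamma/144$. Gaussian hypercontractivity states that $\|\mathrm{He}_j\|_p\le(p-1)^{j/2}\sqrt{j!}$ for $p\ge2$ \citep[Theorem 5.10]{janson}. With \eqref{eq:Aj} and $v_l\ge b/L^2$, it gives
\[
\|g_l\|_{8L}\le2\sum_{j\ge1}(8L^3/\Lambda)^{j/2}\le g_*/2,
\]
where the norm is taken under $G_{v_l}$. Thus $G_{v_l}(|g_l|>g_*)\le2^{-8L}$. Also $G_{v_l}(B_{R/2}^c)\le2^{k/2}e^{-R^2/(16b)}\le2^{-8L}$. For $E_l=B_{R/2}\cap\{|g_l|\le g_*\}$ we obtain
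\begin{equation}\label{eq:trunc}
\|g_l\mathbf 1_{E_l^c}\|_2\le\|g_l\|_4\,G_{v_l}(E_l^c)^{1/4}\le4^{-L}.
\end{equation}
Define
\[
\widetilde\beta_u=\sum_l\kappa_lg_l\mathbf 1_{E_l}G_{v_l},\qquad\beta_0=g_*\sum_l|\kappa_l|\mathbf 1_{B_{R/2}}G_{v_l}.
\]
The measure $\beta_0$ does not depend on $u$ and has mass at most $\gamma/16$. Moreover $0\le\beta_0-\widetilde\beta_u\le2\beta_0$. By adding mass at the origin, complete $\beta_0$ to a probability measure $\nu_0$, and complete $\xi_u+\beta_0-\widetilde\beta_u$ to a probability measure $\nu_u$. Then $\nu_0\ge\delta_0/2$ and $[\nu_u-\nu_0]=[\xi_u-\widetilde\beta_u]$.

By \eqref{eq:smooth} and \eqref{eq:trunc}, $[\beta_u-\widetilde\beta_u]\le C4^{-L}$. By \eqref{eq:smooth}, the moments of $\beta_u$ of order above $2L$ also contribute at most $C4^{-L}$ to this seminorm. Therefore \eqref{eq:match} gives
\[
[\nu_u-\nu_0]^2\le2\sum_{j=2t_0}^n\binom nja_j^2+C16^{-L}.
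\]
The sum is empty if $2t_0>n$. Otherwise $(\mathrm B_{t_0})$ holds, and the sum is at most
\[
8\omega^2(\zeta^2n\varepsilon^2)^{2t_0}\le8(\zeta^2/\Lambda)^2\,k/m.
\]

\paragraph{Step 6: conclusion.}
Given $u$, draw the source parameters independently from $\nu_u$. By \eqref{eq:chi}, the divergence of the data from $P_0^{\otimes n_0}\otimes Q_{\nu_0}^{\otimes m}$ is at most
\[
n_0\varepsilon^2+32(\zeta^2/\Lambda)^2k+Cm16^{-L}\le k/100+C.
\]
For $k\ge k_0$, Fano's inequality shows that every estimator has error at least $\varepsilon/4$ with probability at least $3/4$.

The number of sources equal to $u$ dominates a $\mathrm{Binomial}(m,s/m)$ variable. An integer mean of a binomial law is also its median \citep{kb}, so this number is at least $s$ with probability at least $1/2$. By Markov's inequality, more than $\gamma m$ sources lie outside $\{u,0,-\zeta u\}$ with probability at most $1/8$. Thus, with probability at least $1/8$, the configuration is admissible and the error is at least $\varepsilon/4$. Some admissible configuration therefore has risk at least $\varepsilon^2/128$.

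Finally, let $\gamma=1/2$ and $\mu_1^{2r}\ge1/n_0$. Put $f_\pm=\pm\psi_1/(4\sqrt{n_0})$. Give $\lfloor m/2\rfloor$ sources the function $f_+$ and the others $f_-$. Both choices $f^{(0)}=f_\pm$ obey $\bh$, and the divergence between the two laws of the data is bounded by a constant. Le Cam's two-point bound gives $\Risk(\bh)\gtrsim1/n_0$.\qed

\section{Proof of Theorem \ref{thm:design}}
We replace the eigenfunctions by empirical ones computed from an independent pilot sample.

\paragraph{The pilot sample.} Reserve the target observations outside $\mathcal T_1\cup\mathcal T_2$. If $n\ge4L$, also reserve $\lfloor n/2\rfloor$ observations of every source. If $n<4L$, instead reserve each whole source independently with probability $1/2$. With probability at least $1-N^{-3}$, the pilot size satisfies $N'\ge N/(CL^2)$. For $n<4L$, this follows from Chernoff's inequality if $m\ge48L$, and from $N\le n_0+192L^2$ if not.

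The reservation costs little in Proposition \ref{prop:list}. If $n\ge4L$, restricting \eqref{eq:pi} to $t\le L$ loses only a constant factor, because the term $t=L$ is at most $8/n$ and the later terms are at least $1/(2n)$. So halving $n$ changes the left side of \eqref{eq:feasible} by a constant factor. If $n<4L$ and $s\ge48L$, at least $s/4$ of the $s$ close sources remain with probability at least $1-N^{-3}$, which again costs a constant factor. If $n<4L$ and $s<48L$, a nonvacuous \eqref{eq:feasible} forces $\Delta\ge1/(192L^2)$, and the zero candidate has squared error $O(L^2\Delta)$.

\paragraph{Concentration.} Let $\widehat L_K$ be the integral operator of the empirical law of the pilot covariates. Put $\lambda=C_0L^3N^{-1/(2r+\alpha)}$ with $C_0$ large. If $\lambda>1$, the zero estimator proves the theorem, so assume $\lambda\le1$. We use two forms of Bernstein's inequality for an average $\bar X$ of $N'$ i.i.d.\ centered variables.
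\begin{itemize}
\item For self-adjoint operators with $\|X\|_{\rm op}\le v$, $\|EX^2\|_{\rm op}\le v$ and $\operatorname{Tr}EX^2\le v^2$, where $v\ge1$, we have $P(\|\bar X\|_{\rm op}>1/2)\le Cve^{-N'/(Cv)}$ \citep{minsker}.
\item For vectors in a Hilbert space with $\|X\|\le v$, we have $\|\bar X\|^2\le Cx^2(E\|X\|^2/N'+v^2/N'^2)$ with probability at least $1-2e^{-x}$, for $x\ge1$ \citep[Proposition 2]{cdv}.
\end{itemize}
Let $\phi_{\bx}=(L_K+\lambda I)^{-1/2}K_{\bx}$, so that $\|\phi_{\bx}\|_K^2\le1/\lambda$ and $E\|\phi_{\bx}\|_K^2=\cN(\lambda)$. Apply the inequalities to the centered versions of $\phi_{\bx}\otimes\phi_{\bx}$ and $f^{(i)}(\bx)\phi_{\bx}$. With probability at least $1-CN^{-3}$,
\begin{gather}
\tfrac12(L_K+\lambda I)\preceq\widehat L_K+\lambda I\preceq\tfrac32(L_K+\lambda I),\label{eq:op}\\
\max_{0\le i\le m}\|(L_K+\lambda I)^{-1/2}(\widehat L_K-L_K)f^{(i)}\|_K^2\le\Delta_0:=C_QL^4N^{-\frac{2r}{2r+\alpha}}.\label{eq:vec}
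\end{gather}
Condition on a pilot sample for which these bounds hold.

\paragraph{Empirical coordinates.} Let $(\widehat\mu_j,\widehat e_j)$ be the eigenpairs of $\widehat L_K$ with $\widehat\mu_j\ge\lambda$, normalized in $\cH_K$. Put $\widehat\psi_j=\widehat e_j/\sqrt{\widehat\mu_j}$ for these indices and $\widehat\psi_j=0$ for the others. By \eqref{eq:op}, the retained eigenvalues satisfy $\widehat\mu_j\le3\mu_j$, and $\|\sum_jz_j\widehat\psi_j\|_\sn\le2\|z\|$. Thus $y(\widehat\psi_j(\bx))_j/(2\sigma)$ has covariance at most $I$ and mean in $B_1$. For the retained indices, define
\[
\vartheta_{ij}=\ip{f^{(i)}}{\widehat\psi_j}_\sn=\widehat\mu_j^{-1/2}\ip{L_Kf^{(i)}}{\widehat e_j}_K,\qquad\bar\vartheta_{ij}=\widehat\mu_j^{1/2}\ip{f^{(i)}}{\widehat e_j}_K.
\]
By \eqref{eq:op} and \eqref{eq:vec}, $\sum_j(\vartheta_{ij}-\bar\vartheta_{ij})^2\le4\Delta_0$. The function $x^{2r-1}$ is operator monotone, so \eqref{eq:op} also gives $\|(\widehat L_K+\lambda I)^{1/2-r}f^{(i)}\|_K^2\le2$. It follows that
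\[
\Big\|f^{(0)}-\sum_j\bar\vartheta_{0j}\widehat\psi_j\Big\|_\sn^2\le C\lambda^{2r},\qquad\sum_{j\ge d}\bar\vartheta_{ij}^2\le C\mu_d^{2r}.
\]
Hence the new block means satisfy, in place of \eqref{eq:block},
\[
\|\theta_i\|^2\le C(\mu_d^{2r}+\Delta_0),\qquad\|\theta_i-\theta_0\|^2\le C\big(\mu_d\|f^{(i)}-f^{(0)}\|_K^2+\Delta_0\big).
\]

Run Algorithm \ref{alg:main} on the unreserved data with $(\widehat\psi_j,2\sigma)$ in place of $(\psi_j,\sigma)$, and clip its output to $[-1,1]$. If $\mu_d^{2r}\le\Psi+\Delta_0$, the zero candidate suffices in block $d$. Otherwise the means have norm at most $\min(1,C\mu_d^r)$, and the argument of Section \ref{sec:pfupper} applies with $\Delta\asymp\Psi+\Delta_0$. The resulting risk is $O\big(\sigma^2L^{11}(\Psi+\Delta_0)+\lambda^{2r}\big)$. Clipping bounds the loss on the exceptional events.

If $\mu_k\asymp k^{-1/\alpha}$, the term $k\asymp N^{\alpha/(2r+\alpha)}$ in \eqref{eq:Psi} shows that $\Psi\gtrsim N^{-2r/(2r+\alpha)}$.\qed

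\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary \ref{cor:large}]
Terms with $k>n_0$ are at most $1/n_0$. For the others, use \eqref{eq:8n} if $n\ge2L$, and $\Psi\le2$ if not. This proves the first claim. For the second, $k/2\le\cN(\mu_k)$ gives $\mu_k\le(2Q/k)^{1/\alpha}$. Let $\bh$ be the true sorted distances, and take $s=|\cA_h|$ in $\Psi^\circ$, or use $k/n_0$ if $\cA_h$ is empty. Maximizing $\min\{\mu_k^{2r},k/(n_0+sn)\}$ and $\min\{k/n_0,h^2\mu_k\}$ over $k$ gives the two terms under the infimum in \eqref{eq:wang}. Now apply Theorem \ref{thm:design}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
For a two-level profile, only the index $s$ matters in the inner minimum of \eqref{eq:Psi}. If $k\le m$, the order $t=1$ attains \eqref{eq:pi} up to the factor $1/\gamma$. If $k>m$, its value is $O(k/(mn))$. So the bracket in \eqref{eq:Psi} is of order
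\[
\frac k{mn}+\frac1n\sqrt{\frac km}+h^2k^{-1/\alpha}+\min\Big(\frac1{n\sqrt k},k^{-1-2r/\alpha}\Big).
\]
Up to constants, the four summands can be treated separately. Balance the first two, which increase, against $k^{-2r/\alpha}$. Balance the last two, which decrease, against $k/n_0$. A balance point below $k=1$ contributes $O(1/n_0)$. Each value is capped by $\max_k\min(k^{-2r/\alpha},k/n_0)\asymp n_0^{-2r/(2r+\alpha)}$. This gives the formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phases}]
Let $\Delta=(m/s)^{2/(3t)}(n_0n^2)^{-1/3}$, $k_1=n_0\Delta$ and $k_2=\Delta^{-1/2}$. The term of order $j$ in $\pi_k(s,\mu_k^r)$ is comparable to $A_j(k)+B_j(k)$, where
\[
A_j(k)=\Big(\frac ms\Big)^{1/j}\min\Big(\frac1{n\sqrt k},k^{-3}\Big),\qquad B_j(k)=\frac1n\Big(\frac{km}{s^2}\Big)^{1/(2j)}.
\]
First take $(n_0,n,m,s)=(x^{48},x^{32},x^{12t+19},x^{10t+19})$ with $x\to\infty$. Then $\Delta=x^{-36}$, $k_1=x^{12}$ and $k_2=x^{18}$. Since $1/(n\sqrt{k_1})=x^{-38}\ll k_1^{-3}$, we have $A_t(k_1)=\Delta$.

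For the lower bound on $\Psi$, take $k=k_1$, for which $k_1/n_0=\Delta\ll k_1^{-2}$. If $j\le t$, then $A_j(k_1)\ge\Delta$. If $j>t$, then $B_j(k_1)\ge x^{-32-(8t+7)/(2t+2)}\gg\Delta$.

For the upper bound, use $k/n_0$ when $k\le k_1$ and $k^{-2}$ when $k\ge k_2$. Between these values,
\[
A_t(k)\le\Delta,\qquad B_t(k)\le x^{-32-(8t+1)/(2t)}\ll\Delta,\qquad\frac k{sn}\le x^{-33-10t}\ll\Delta.
\]
Thus $\Psi\asymp\Delta$. Also $\Psi^\circ\lesssim n_0^{-1}+(sn)^{-2/3}\lesssim x^{-40}$, while the target-only rate is $x^{-32}$. Each comparison above either holds by the definitions of $\Delta,k_1,k_2$ or is strict in the exponent of $x$. The conclusions therefore persist on a neighborhood of these exponents.
\end{proof}

\end{document}
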